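\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\bar{\mathcal{E}}}
\newcommand{\Crit}{\mathcal{L}}
\newcommand{\mom}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Computational Limits for Mixture Regression Models\\ with General Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which guarantees of $\ell_1$-penalized likelihood estimation in a mixture of Gaussian regressions can be achieved in polynomial time. The number $k$ of components is fixed, and the design is bounded but otherwise arbitrary. Regression functions, weights and variances range over compact sets, and the coefficient vectors have $\ell_1$-norm at most $R$. A global optimum is then consistent for $n\gg R^2\log p$.

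Our first result is a dichotomy. If no two disjoint groups of components with a common variance have the same total weight, a consistent fit of the model can be computed in polynomial time, without starting values, once $n\gg R^{8k-4}\log p$. If two such groups exist, no polynomial sample size suffices for this, unless $\mathrm{NP}\subset\mathrm{P/poly}$.

Our second result covers all polynomial-time estimators and assumes the conjectured hardness of sparse noisy parity equations. For suitable weights, consistency requires the exponent of $R$ to be at least of order $k^{1/3}$. For equal variances, a risk bound $s^{\tau}/n$ that is uniform over models with $s$ non-zero coefficients requires $\tau$ at least of order $\sqrt{k}$ for equal weights, and of order $\pi_{\max}^{-1/6}$ whenever the largest weight $\pi_{\max}$ is small. These bounds hold on well-conditioned designs. The gap between computation and statistics therefore exceeds every fixed power as $k$ grows.
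\end{abstract}

\section{Introduction}

Regression data are often collected from several sub-populations whose membership has not been recorded. A finite mixture of regressions (FMR) model gives each sub-population its own coefficients and error variance. St\"adler, B\"uhlmann and van de Geer (2010) developed $\ell_1$-penalized maximum likelihood for this model when the number $p$ of covariates may be far larger than the sample size $n$. They proved consistency with no eigenvalue condition on the design. Under restricted eigenvalue and margin conditions, they also derived an oracle inequality of order $s/n$, up to logarithms, where $s$ counts the non-zero coefficients.

Both results concern a global optimum of a non-convex criterion, while the accompanying EM algorithm is only known to approach stationary points. The authors named guarantees for the estimator that is actually computed as a challenge. We study this question in their setting of fixed $k$, general fixed design and bounded regression functions.

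Most later work assumes Gaussian covariates. Regularized EM algorithms have been analyzed from good starting values (Yi and Caramanis, 2015; Wang, Zhang and Mai, 2023). Without starting values, the density can be estimated in quasi-polynomial time (Diakonikolas and Kane, 2020). For standard Gaussian covariates and a common error variance, time and sample size can even be polynomial in both $p$ and $k$ (Cao, Qi and Wang, 2026).

In the other direction, an exact fit of two noiseless regressions is NP-hard (Yi, Caramanis and Sanghavi, 2014). For two symmetric sparse components, there is strong evidence that efficient procedures need about $s^2$ observations instead of $s$ (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). The last of these papers finds that, for two components and Gaussian design, the difficulty is confined to a narrow symmetric regime. One might therefore expect the cost of efficient computation to be at most quadratic, and to vanish for typical weights.

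We show that both expectations fail for general designs. We use a standard hardness assumption on noisy parity equations, and the hard instances have equal variances. For suitable weights, a polynomial-time estimator cannot be consistent with fewer than $s^{ck^{1/3}}$ observations (Theorem~\ref{th.cons}). For equal weights, its worst-case risk can be as large as $s^{c\sqrt{k}}/n$, and a bound of the same kind holds for \emph{every} weight vector with small entries (Theorem~\ref{th.rate}). The designs have entries $\pm1$ and a Gram matrix with eigenvalues in $[1/2,3/2]$. The main tool is an exact identity: a mixture of $O(L^3)$ linear regressions on $L$ binary variables can have a response whose law depends on the parity of these variables and on nothing else.

We also determine when the model itself can be fitted in polynomial time from a polynomial number of observations. Assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, this is possible on all designs if and only if no two disjoint groups of components with a common variance have equal total weight (Theorems~\ref{th.untied} and~\ref{th.tied}). The same condition decides whether the penalized likelihood can be optimized up to a vanishing error.

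Several of our tools have precedents. Regressing powers of the response on monomials in the covariates is due to Chaganty and Liang (2013). Random constraint satisfaction problems were used to obtain sample size lower bounds by Daniely, Linial and Shalev-Shwartz (2013) and Barak and Moitra (2016). Chen and Moitra (2019) constructed mixtures of $k$ product distributions that match of the order $\sqrt{k}$ moments, which is an analogue of our second construction in a different model.

Section~\ref{sec.model} fixes the model and the statistical benchmark. Section~\ref{sec.fit} contains the dichotomy, and Section~\ref{sec.lower} the lower bounds for general estimators. Open questions are listed in Section~\ref{sec.disc}, and all proofs are in the appendices.

\section{Mixture of Gaussian regressions with fixed design}\label{sec.model}

\subsection{The setting and notation}

Let $\varphi$ be the standard normal density. The covariates $x_1,\ldots,x_n\in[-1,1]^p$ are fixed, and the responses $Y_i$ are independent with densities
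\begin{equation}\label{eq.model}
h_\theta(y|x_i)=\sum_{r=1}^k\frac{\pi_r}{\sigma_r}\,\varphi\Big(\frac{y-x_i^T\beta_r}{\sigma_r}\Big).
\end{equation}
We call $\eta=(\pi,\sigma)$ the \emph{profile} of the mixture. For constants $k\ge2$ and $K\ge2k$, and a radius $R\ge1$ that may grow with $n$, put
\begin{align*}
\mathcal{P}&=\Big\{(\pi,\sigma);\ \pi_r\ge1/K,\ \sum_r\pi_r=1,\ 1/K\le\sigma_r\le K\Big\},\\
\mathcal{B}&=\Big\{\beta\in\R^p;\ \|\beta\|_1\le R,\ \max_i|x_i^T\beta|\le K\Big\}.
\end{align*}
The true parameter $\theta_0$ lies in $\Theta=\mathcal{B}^k\times\mathcal{P}$, and $k$, $K$ and $R$ are known. Constants $c$ and $C$ never depend on $n$, $p$, $R$, the design or the regression coefficients.

An \emph{estimator} returns densities $\hat h_1,\ldots,\hat h_n$ for the true densities $h_i=h_{\theta_0}(\cdot|x_i)$. It is \emph{proper} if it returns a list of triples $(\hat\pi_r,\hat\sigma_r,\hat\beta_r)$, and the $\hat h_i$ are the corresponding mixtures (\ref{eq.model}). The list may have any length and need not respect the bounds in $\Theta$. We use the losses
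\[
\KL=\frac1n\sum_{i=1}^n\int h_i\log\frac{h_i}{\hat h_i},\qquad
\bar D=\frac1n\sum_{i=1}^n\|\hat h_i-h_i\|_1 .
\]
Pinsker's inequality gives $\bar D^2\le2\KL$. Our upper bounds hold for $\KL$ and our lower bounds for $\bar D$.

A polynomial-time estimator may be randomized, and it must allow sampling from each $\hat h_i$ in polynomial time. The degree of the polynomial may depend on $k$. Real numbers are handled to polynomially many digits, and we do not track rounding errors. In the lower bounds the estimator may know the true profile.

\begin{definition}
An estimator has exponent $\tau$ at the profile $\eta$ if $\sup\EE\bar D\to0$ along every sequence $(n,p,R)$ with $R^{\tau}\log(2p)/n\to0$. The supremum is over all designs and all $\theta_0\in\Theta$ with profile $\eta$.
\end{definition}

\subsection{The penalized likelihood estimator}

The criterion analyzed by St\"adler et al.\ (2010) is
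\[
\Crit(\theta)=-\frac1n\sum_{i=1}^n\log h_\theta(Y_i|x_i)+\lambda\sum_{r=1}^k\frac{\|\beta_r\|_1}{\sigma_r}.
\]
We need the following variant of their consistency argument, in which $\KL(\theta)$ is the loss of $\hat h_i=h_\theta(\cdot|x_i)$.

\begin{proposition}\label{prop.bench}
For every design, every $\theta_0\in\Theta$ and every $\lambda\ge0$,
\[
\EE\sup_{\theta\in\Theta}\Big|\Crit(\theta)-\min_\Theta\Crit-\KL(\theta)\Big|\le CR\Big(\lambda+\sqrt{\log(2p)/n}\Big).
\]
\end{proposition}

See Appendix~\ref{app.A} for the proof. If $\lambda R\to0$, a global minimizer over $\Theta$ thus has exponent $2$ at every profile. Moreover, in this regime a point of $\Theta$ is consistent in $\KL$ exactly when it minimizes the criterion up to a vanishing error.

\section{Fitting the model in polynomial time}\label{sec.fit}

\subsection{Tied profiles}

\begin{definition}
A profile is tied if there are disjoint non-empty sets $I,J\subset\{1,\ldots,k\}$ such that $\sigma_r$ is constant on $I\cup J$ and $\sum_{r\in I}\pi_r=\sum_{r\in J}\pi_r$. Otherwise it is untied.
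\end{definition}

With equal variances, the weights $(0.5,0.3,0.2)$ are tied and the weights $(0.4,0.35,0.25)$ are untied. Whatever the variances, almost every weight vector is untied.

At a tied profile, the groups $I$ and $J$ can exchange their positions at one design point without changing the law of the response there. Exchanges of this kind are a known source of non-identifiability (Hennig, 2000). We show that they also decide the computational question, even though our losses do not require the parameters to be identified.

\subsection{A moment estimator}\label{subsec.alg}

Put $M=4k-2$. For $\mu\in[-K,K]^k$ and $\eta\in\mathcal{P}$, let $\mom(\mu,\eta)\in\R^M$ consist of the first $M$ moments of $\sum_r\pi_r\mathcal{N}(\mu_r,\sigma_r^2)$.

The $j$th conditional moment of the response is a polynomial of degree at most $j$ in $x$. For $j\le M$, its coefficients have $\ell_1$-norm at most $C_1R^M$, where $C_1=\EE(1+K|Z|)^M$ and $Z$ is standard normal. Choose $1/n$-nets of polynomial size in $\mathcal{P}$ and in $[-K,K]^k$.

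\textbf{Step 1.} For $j=1,\ldots,M$, fit $Y_1^j,\ldots,Y_n^j$ by least squares over the polynomials of degree at most $j$ whose coefficients have $\ell_1$-norm at most $C_1R^M$. Let $\hat m_i\in\R^M$ collect the fitted values at $x_i$.

\textbf{Step 2.} For each $\eta$ in the net and each $i$, let $\hat\mu_i(\eta)$ minimize $\|\mom(\mu,\eta)-\hat m_i\|$ over the net of values $\mu$.

\textbf{Step 3.} For each such $\eta$ and each $r$, let $\hat\beta_r(\eta)$ minimize $\sum_i(\hat\mu_{i,r}(\eta)-x_i^T\beta)^2$ over $\beta\in\mathcal{B}$.

\textbf{Step 4.} Return the candidate $\hat\theta=(\hat\beta_1(\eta),\ldots,\hat\beta_k(\eta),\eta)$ with the smallest value of
\begin{equation}\label{eq.discr}
\frac1n\sum_{i=1}^n\big\|\mom\big((x_i^T\hat\beta_r(\eta))_{r\le k},\eta\big)-\hat m_i\big\|^2 .
\end{equation}

Steps 1 and 3 are convex quadratic programs, and the other two steps are searches over polynomially many points. The procedure uses neither starting values nor the true profile.

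\subsection{The dichotomy}

\begin{theorem}[Untied profiles]\label{th.untied}
Let the true profile be fixed and untied, and suppose that $R^{8k-4}\log(2p)/n\to0$. Then the polynomial-time estimator $\hat\theta\in\Theta$ satisfies $\EE\KL(\hat\theta)\to0$, uniformly over designs and regression coefficients.
\end{theorem}

\begin{theorem}[Tied profiles]\label{th.tied}
Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$. At a tied profile, no proper polynomial-time estimator has a finite exponent.
\end{theorem}

Both proofs are in Appendix~\ref{app.A}. The assumption in Theorem~\ref{th.tied} is a standard one in worst-case complexity, and was used for sparse regression by Zhang, Wainwright and Jordan (2014). In contrast to the result of Yi et al.\ (2014), the data here follow the noisy model, only consistency is required, and the estimator may use any number of components.

Together with Proposition~\ref{prop.bench}, the two theorems give the following answer to the optimization question.

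\begin{corollary}
Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$ and fix the true profile. It is untied if and only if there are $\tau<\infty$ and a polynomial-time algorithm returning $\hat\theta\in\Theta$ such that
\[
\sup\EE\Big[\Crit(\hat\theta)-\min_\Theta\Crit\Big]\to0
\]
whenever $R^\tau\log(2p)/n\to0$ and $\lambda R\to0$. The supremum is over designs and regression coefficients.
\end{corollary}

In the untied case, $\hat\theta$ can serve as the starting value of any descent algorithm that stays in $\Theta$. By Proposition~\ref{prop.bench}, all later iterates are consistent under the same conditions, whichever local optimum they approach.

Ties do not prevent consistency if the estimator is allowed to be improper. After Step 1, minimize $\|\mom(\mu,\eta)-\hat m_i\|$ over both nets, separately for each $i$, and let $\hat h_i$ be the resulting normal mixture.

\begin{proposition}\label{prop.improper}
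This polynomial-time estimator satisfies $\sup\EE\KL\to0$ if $R^{8k-4}\log(2p)/n\to0$, where the supremum is over all designs and all $\theta_0\in\Theta$.
\end{proposition}

The exponent $8k-4$ is much larger than the statistical exponent $2$. We show next that polynomial growth in $k$ cannot be avoided.

\section{The sample size needed in polynomial time}\label{sec.lower}

\subsection{The hardness condition}

Let $L\ge3$ be an integer and $\alpha>0$. Draw $z$ uniformly from $\{\pm1\}^N$. For $i=1,\ldots,\lceil N^\alpha\rceil$, independently draw a uniform tuple $(j_{i,1},\ldots,j_{i,L})$ of distinct indices in $\{1,\ldots,N\}$, and a sign $\omega_i$ that equals $-1$ with probability $1/4$. We observe the tuples and the signs
\begin{equation}\label{eq.xor}
b_i=\omega_i\prod_{l=1}^Lz_{j_{i,l}} .
\end{equation}

\textbf{Condition XOR$(L,\alpha)$.} \emph{For every family of polynomial-size circuits, the probability of accepting these data changes by $o(1)$, as $N\to\infty$, if the $b_i$ are replaced by independent uniform signs.}

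The condition is conjectured to hold for all $\alpha<L/2$. Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). The threshold $L/2$ is supported by lower bounds for statistical query algorithms (Feldman, Perkins and Vempala, 2018) and for the sum-of-squares hierarchy (Kothari et al., 2017).

Throughout this section, $N$ runs through the powers of two and
\begin{equation}\label{eq.sizes}
n=\lceil N^\alpha\rceil,\qquad p=LN+1,\qquad R=\sqrt N .
\end{equation}
The number of non-zero coefficients is then at most $s=kp$, which is of order $N$.

We call a design \emph{regular} if its entries are $\pm1$ and all eigenvalues of $\Sigma_n=n^{-1}\sum_ix_ix_i^T$ lie in $[1/2,3/2]$. A regular design satisfies the restricted eigenvalue condition of St\"adler et al.\ (2010) with $\kappa^2=2$. For a given profile, $\sup_{\rm reg}$ denotes the supremum over regular designs and coefficients in $\mathcal{B}$.

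\subsection{Mixtures that depend only on a parity}

For $\zeta\in\{0,1\}^L$, write $S=\zeta_1+\cdots+\zeta_L$ and $\chi(\zeta)=(-1)^S$. We look for a mixture of affine functions of $\zeta$ whose law reveals $\chi(\zeta)$ and nothing else. The difficulty is that mixing weights are positive and cannot depend on $\zeta$. A component that follows $S$ tends to disclose $S$ already through the conditional mean or variance. The next lemma shows that $L$ further components can conceal it completely.

\begin{lemma}\label{lem.deal}
For an integer $Q\ge1$, define the affine functions
\[
F_l(\zeta)=\sum_{j\le l}\zeta_j+(1-\zeta_l)(L+Q+1-l)\quad(1\le l\le L),\qquad
F_{L+c}(\zeta)=S+c\quad(1\le c\le Q).
\]
For every $\zeta\in\{0,1\}^L$, the values $F_1(\zeta),\ldots,F_{L+Q}(\zeta)$ are a permutation of $1,\ldots,L+Q$.
\end{lemma}

This is the familiar way of dealing cards into a row of places. Card $l$ takes the lowest free place if $\zeta_l=1$, and the highest free place otherwise. What matters here is that each position is affine in $\zeta$. For $L=2$ and $Q=1$ the functions are $3-2\zeta_1$, $2+\zeta_1-\zeta_2$ and $1+\zeta_1+\zeta_2$.

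A component that has been concealed in this way has positive weight, so its weight can be perturbed in either direction. Positivity is then no longer an obstacle, and it remains to solve an interpolation problem with signed weights.

\begin{proposition}\label{prop.exact}
Let $k\ge2(L+1)^3$ and $f:\{0,\ldots,L\}\to\R$. There are affine functions $G_1,\ldots,G_k$, numbers $w_1,\ldots,w_k$ with sum zero, a probability measure $\nu_0$ and a signed measure $\nu_1\ne0$ such that, for all $\zeta\in\{0,1\}^L$,
\[
\frac1k\sum_{r=1}^k\delta_{G_r(\zeta)}=\nu_0,\qquad
\sum_{r=1}^kw_r\,\delta_{G_r(\zeta)}=f(S)\,\nu_1 .
\]
\end{proposition}

The proofs for this section are in Appendix~\ref{app.B}. With weights $1/k+\eps w_r$, the law of the regression mean is exactly $\nu_0+\eps f(S)\nu_1$. Exactness is essential when $k$ is fixed. An approximation error that depended only on $k$ could reveal the individual $\zeta_l$ as $n$ grows.

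\subsection{Consistency}

\begin{theorem}[Lower bound for consistency]\label{th.cons}
Assume Condition XOR$(L,\alpha)$ with $\alpha>2$, and let $k\ge2(L+1)^3$. Every neighborhood of $(1/k,\ldots,1/k)$ contains a weight vector for which, with unit variances and sizes (\ref{eq.sizes}), every polynomial-time estimator satisfies
\[
\liminf_{N\to\infty}\ \sup_{\rm reg}\EE\bar D>0 .
\]
In particular, no polynomial-time estimator has an exponent $\tau<2\alpha$ at this profile.
\end{theorem}

Let $\tau_k$ be the infimum of the exponents that a polynomial-time estimator can have at all profiles. Suppose that Condition XOR$(L,\alpha)$ holds whenever $\alpha<L/2$. Then Proposition~\ref{prop.improper} and Theorem~\ref{th.cons} give, for large $k$,
\[
(k/2)^{1/3}-2\ \le\ \tau_k\ \le\ 8k-4 .
\]
In terms of sparsity, the global optimum is consistent on these instances for $n\gg s\log s$. Every polynomial-time estimator still fails when $n$ is of order $s^\alpha$.

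\subsection{Oracle inequalities}

The weights in Theorem~\ref{th.cons} are special. If the aim is a fast rate of convergence, no special weights are needed. In the next theorem, $K$ is taken large enough for the profile to lie in $\mathcal{P}$.

\begin{theorem}[Lower bound for the rate]\label{th.rate}
Assume Condition XOR$(L,\alpha)$ with $\alpha>2$. Let all variances equal one, and let the weights satisfy one of the following:
\begin{itemize}
\item[(i)] $k\ge4L(2L+1)$ and $|k\pi_r-1|\le(8L)^{-4}$ for all $r$;
\item[(ii)] $\max_r\pi_r\le(7L)^{-6}$.
\end{itemize}
Then there is $c>0$ such that, with sizes (\ref{eq.sizes}), every polynomial-time estimator satisfies, for all large $N$,
\[
\sup_{\rm reg}\EE\bar D\ge c\,n^{-1/4},\qquad
2\sup_{\rm reg}\EE\KL\ \ge\ \sup_{\rm reg}\EE\bar D^2\ \ge\ c\,\frac{s^{\alpha/2}}{n}.
\]
\end{theorem}

Without computational constraints, maximum likelihood over a fine net achieves $\EE\bar D^2=O(s\log n/n)$ on the same instances. This follows from the usual entropy bound for the Hellinger distance (van de Geer, 2000).

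Now suppose that a polynomial-time estimator has risk of order $s^\tau/n$, up to logarithms, uniformly over regular designs and coefficients. If Condition XOR$(L,\alpha)$ holds for all $\alpha<L/2$ and $L\ge5$, Theorem~\ref{th.rate} forces $\tau\ge L/4$. This is of order $\sqrt k$ in case (i) and of order $(\max_r\pi_r)^{-1/6}$ in case (ii). Both cases contain open sets of weights, and hence untied profiles.

The components in these instances approach each other as $n$ grows. The theorem therefore concerns bounds that are uniform in the coefficients. It does not restrict what can be achieved under a margin condition with fixed constants.

\section{Discussion}\label{sec.disc}

For a fixed number of components and a general bounded design, we have identified two obstacles to computing a good estimator. The first is a tie among the weights. Assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, it is exactly what prevents a polynomial-time fit of the model from polynomially many observations. The second is the sample size, and it affects improper estimators as well. Under the parity assumption, the exponent of the sample size grows polynomially in $k$, even on well-conditioned designs. For standard Gaussian covariates and a common variance, by contrast, the exponents of Cao et al.\ (2026) do not depend on $k$.

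The lower bounds are conditional and refer to worst-case designs. The estimator of Section~\ref{subsec.alg} is not meant for practical use. We have not determined the exact order of $\tau_k$ between $k^{1/3}$ and $k$. Nor do we know whether mere consistency needs a polynomially growing exponent at untied profiles, since the weights in Theorem~\ref{th.cons} are tied.

\appendix

\section{Proofs for Sections \ref{sec.model} and \ref{sec.fit}}\label{app.A}

We use the following consequence of symmetrization and the sub-Gaussian maximal inequality. If $e_1,\ldots,e_n$ are independent and centered with $\EE e_i^2\le C$, and $A\subset[-1,1]^n$ is finite, then
\begin{equation}\label{eq.max}
\EE\max_{a\in A}\Big|\frac1n\sum_ie_ia_i\Big|\le C'\sqrt{\log(2|A|)/n}.
\end{equation}

\subsection{Proof of Proposition \ref{prop.bench}}

Let $U=\sup_\Theta|\Crit(\theta)-\Crit(\theta_0)-\KL(\theta)|$. Since $\KL\ge0$, we have $0\le\Crit(\theta_0)-\min_\Theta\Crit\le U$. It is therefore enough to bound $\EE U$. The penalty contributes at most $C\lambda R$.

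What remains is a centered empirical process that vanishes at $\theta_0$. On the convex set $[-K,K]^k\times\mathcal{P}$, the log-density at $y$ is Lipschitz in $(\mu,\eta)$ with constant $C(1+y^2)$. By the inequality of Maurer (2016), $1$-Lipschitz functions $\ell_i$ of vectors $v_i(\theta)$ satisfy
\[
\EE\sup_\theta\sum_i\xi_i\ell_i(v_i(\theta))\le\sqrt2\,\EE\sup_\theta\sum_{i,a}\xi_{i,a}v_{i,a}(\theta),
\]
where the $\xi$'s are independent uniform signs. After symmetrization, apply this conditionally on the data, to the process and to its negative, with
\[
v_i(\theta)=C(1+Y_i^2)\,(x_i^T\beta_1,\ldots,x_i^T\beta_k,\eta).
\]
As $\|\beta_r\|_1\le R$ and $\EE Y_i^4\le C$, inequality (\ref{eq.max}) gives the bound $CR\sqrt{\log(2p)/n}$. \qed

\subsection{Proofs of Theorem \ref{th.untied} and Proposition \ref{prop.improper}}

Let $\eta_0$ be the true profile, $\mu_i$ the vector of true means at $x_i$, and $m_i=\mom(\mu_i,\eta_0)$. All limits below are uniform over designs and coefficients.

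\emph{The moment fit.} Fix $j\le M$ and put $e_i=Y_i^j-m_{i,j}$. The true moment polynomial is feasible in Step 1. Hence
\[
\frac1n\sum_i(\hat m_{i,j}-m_{i,j})^2\le\frac2n\sum_ie_i(\hat m_{i,j}-m_{i,j})
\le4C_1R^M\max_P\Big|\frac1n\sum_ie_iP(x_i)\Big|,
\]
where $P$ runs through at most $(p+1)^M$ monomials. By (\ref{eq.max}), and since $2M=8k-4$,
\begin{equation}\label{eq.momfit}
\EE\,\frac1n\sum_i\|\hat m_i-m_i\|^2\le CR^M\sqrt{\log(2p)/n}\to0 .
\end{equation}

\emph{From moments to densities.} Two mixtures of at most $k$ univariate normal laws are equal if their first $4k-2$ moments agree (Moitra and Valiant, 2010). The Kullback--Leibler divergence between two such mixtures is continuous on our compact parameter set. So for each $\eps>0$ there is $C_\eps$ with
\begin{equation}\label{eq.compact1}
\mathrm{KL}\big((\mu,\eta),(\mu',\eta')\big)\le\eps+C_\eps\|\mom(\mu,\eta)-\mom(\mu',\eta')\|^2 .
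\end{equation}
The map $\mom$ is Lipschitz. The moment vector of the density $\hat h_i$ in Proposition~\ref{prop.improper} is therefore within $2\|\hat m_i-m_i\|+C/n$ of $m_i$. That proposition now follows from (\ref{eq.momfit}) and (\ref{eq.compact1}).

\emph{From moments to labels.} Let $\eta_0=(\pi,\sigma)$ be untied, and suppose that $\mom(\mu,\eta_0)=\mom(\mu',\eta_0)$. Then the two normal mixtures agree, and so do their mixing distributions (Teicher, 1963). Thus, for any $v$ and $\varsigma$, the sets
\[
I=\{r;\ \mu_r=v,\ \sigma_r=\varsigma\},\qquad J=\{r;\ \mu_r'=v,\ \sigma_r=\varsigma\}
\]
have the same weight. The same is true of $I\setminus J$ and $J\setminus I$, so both are empty. Hence $\mu=\mu'$. By compactness, for each $\eps>0$ there is $C_\eps$ with
\begin{equation}\label{eq.compact2}
\|\mu-\mu'\|^2\le\eps+C_\eps\|\mom(\mu,\eta_0)-\mom(\mu',\eta_0)\|^2\qquad(\mu,\mu'\in[-K,K]^k).
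\end{equation}

\emph{Conclusion.} Let $\eta_1$ be a net point within $1/n$ of $\eta_0$. Step 2 gives
\[
\|\mom(\hat\mu_i(\eta_1),\eta_0)-m_i\|\le2\|\hat m_i-m_i\|+C/n .
\]
By (\ref{eq.momfit}) and (\ref{eq.compact2}), $\EE\,n^{-1}\sum_i\|\hat\mu_i(\eta_1)-\mu_i\|^2\to0$.

Step 3 projects $(\hat\mu_{i,r}(\eta_1))_{i\le n}$ onto a closed convex set containing $(\mu_{i,r})_{i\le n}$, so it does not increase this error. The discrepancy (\ref{eq.discr}) at $\eta_1$ therefore tends to zero in mean, and so does that of the selected candidate. By (\ref{eq.momfit}) and (\ref{eq.compact1}), $\EE\KL(\hat\theta)\to0$. \qed

\subsection{Proof of Theorem \ref{th.tied}}

An instance of not-all-equal 3-SAT consists of clauses, each with three literals on distinct variables among $z_1,\ldots,z_d\in\{\pm1\}$. A clause is violated if its three literals are equal. By the PCP theorem (Arora et al., 1998) and the standard reduction from 3-SAT, there is $\delta_0>0$ for which the following two cases are NP-hard to distinguish. In the first, some assignment violates no clause. In the second, every assignment violates at least a fraction $\delta_0$ of the clauses.

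Suppose that a proper polynomial-time estimator has exponent $\tau$ at a tied profile. Let $I$ and $J$ be tied groups, each of weight $w$, with standard deviation $\varsigma$.

\emph{The data.} Associate four vectors $u\in\R^d$ with each clause: the three signed unit vectors representing its literals, and their sum. If $z$ violates no clause, then $u^Tz=\pm1$ for all these vectors. For each $u$, counted with multiplicity, include the $15$ design points
\[
(t_0,tu)\in\R^{1+d},\qquad t_0\in\{0,\pm1\},\quad t\in\{0,\pm\tfrac12,\pm1\}.
\]
Put $R=p=d+1$, and replicate the whole design until $n\ge R^{\tau+1}$. At the point $(t_0,tu)$, draw the response from
\[
w\,\mathcal{N}(t_0+t,\varsigma^2)+w\,\mathcal{N}(t_0-t,\varsigma^2)+\sum_{r\notin I\cup J}\pi_r\,\mathcal{N}(0,\sigma_r^2).
\]
This requires no knowledge of an assignment. If $z$ violates no clause, the data nevertheless follow (\ref{eq.model}) exactly, with $\beta_r=(1,z)$ for $r\in I$, $\beta_r=(1,-z)$ for $r\in J$, and $\beta_r=0$ otherwise. These vectors lie in $\mathcal{B}$. In this case, therefore, $\EE\bar D\to0$ as $d\to\infty$.

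\emph{Recovering an assignment.} For any mixture of Gaussian regressions, write $\beta_r=(\beta_{r,0},\beta_r')$ and $c_r=\pi_re^{-\sigma_r^2/2}$. Then
\[
\Psi(x):=\int\cos(y)\,h(y|x)\,dy=\sum_rc_r\cos(x^T\beta_r).
\]
Put $\Gamma(v)=(\cos(v/2)-\cos(1/2))^2$, and define
\[
T=\sum_rc_r(1-\cos\beta_{r,0}),\qquad
T_u=\sum_rc_r(1-\cos\beta_{r,0})\,\Gamma(u^T\beta_r').
\]
By the product formula for cosines, each of $T$ and $T_u$ is a fixed linear combination of the $15$ numbers $\Psi(t_0,tu)$. For the true mixture, $T$ is a positive constant and every $T_u$ is zero. The fitted mixture satisfies $|\hat\Psi(x_i)-\Psi(x_i)|\le\|\hat h_i-h_i\|_1$. Averaging over $u$ gives
\[
\hat T\ge T-C\bar D,\qquad \operatorname{ave}_u\hat T_u\le C\bar D .
\]
All terms in these sums are non-negative. When $\bar D$ is small, some fitted component $r$ must thus satisfy $\operatorname{ave}_u\Gamma(u^T\hat\beta_r')\le C\bar D$.

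The zero set of $\Gamma$ is $\{\pm1\}+\Lambda$, where $\Lambda$ is the period lattice of $\cos(v/2)$ and has spacing greater than $12$. By Markov's inequality, for all but a fraction $C\bar D$ of the clauses, all four numbers $u^T\hat\beta_r'$ are within $1/4$ of this set. Choose $\hat z_a\in\{\pm1\}$ so that $\hat z_a+\Lambda$ is nearest to the $a$th coordinate of $\hat\beta_r'$.

If $\hat z$ violated one of these clauses, the sum of its three literals, evaluated at $\hat\beta_r'$, would be within $3/4$ of $\{\pm3\}+\Lambda$. This is impossible, because that set has distance $2$ from $\{\pm1\}+\Lambda$. So $\hat z$ violates at most a fraction $C\bar D$ of the clauses.

\emph{Conclusion.} Round every fitted component in this way, and accept if some resulting assignment violates less than a fraction $\delta_0$ of the clauses. Instances of the first kind are accepted with probability tending to one, and instances of the second kind never. With the digits of the profile as advice, this is a randomized polynomial-time algorithm. Hence $\mathrm{NP}\subset\mathrm{P/poly}$, a contradiction. \qed

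\section{Proofs for Section \ref{sec.lower}}\label{app.B}

\subsection{Proof of Lemma \ref{lem.deal}}

If $\zeta_l$ is the $j$th one in the sequence, then $F_l=j$. These values are $1,\ldots,S$. If $\zeta_l$ is the $j$th zero, then $\sum_{i\le l}\zeta_i=l-j$ and $F_l=L+Q+1-j$. These values are $S+Q+1,\ldots,L+Q$. The last $Q$ functions take the remaining values $S+1,\ldots,S+Q$. \qed

\subsection{Proof of Proposition \ref{prop.exact}}

\emph{The signed weights.} We encode an array of weights by a polynomial in two variables, as is done for line sums in discrete tomography (Hajdu and Tijdeman, 2001). Write $[j]=\prod_{l=1}^j(1-q^l)$, and define
\[
A(q)=q^{\binom L2}[L],\qquad
W(q,u)=\sum_{j=0}^Lf(j)\,A(q)\prod_{\substack{0\le i\le L\\ i\ne j}}\frac{u-q^i}{q^j-q^i}.
\]
We have $\prod_{i\ne j}(q^j-q^i)=\pm q^{\binom j2+j(L-j)}[j][L-j]$. Therefore
\[
\frac{A(q)}{\prod_{i\ne j}(q^j-q^i)}=\pm q^{\binom{L-j}2}\frac{[L]}{[j][L-j]}.
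\]
The last fraction is a Gaussian binomial coefficient, which is a polynomial of degree $j(L-j)$. So the right-hand side is a polynomial of degree at most $\binom L2$. The product $\prod_{i\ne j}(u-q^i)$ has degree at most $\binom{L+1}2$ in $q$. Hence
\[
W(q,u)=\sum_{a=0}^L\sum_{c=0}^{L^2}w_{a,c}\,q^cu^a .
\]
By Lagrange interpolation, $W(q,q^S)=f(S)A(q)$ for $S=0,\ldots,L$. Comparing coefficients gives
\begin{equation}\label{eq.signed}
\sum_{a,c}w_{a,c}\,\delta_{aS+c}=f(S)\,\nu_1,
\end{equation}
where $\nu_1\ne0$ has generating function $A$. The $w_{a,c}$ have sum zero because $A(1)=0$.

\emph{The background.} We construct a list of affine functions that contains every $aS+c$ in (\ref{eq.signed}), and whose multiset of values does not depend on $\zeta$.

For $a=0$, include the constants $0,\ldots,L^2$. For $1\le a\le L$ and $0\le b<a$, include the functions $a(F_r-1)+b$, where the $F_r$ are those of Lemma~\ref{lem.deal} with $Q=\lfloor L^2/a\rfloor+1$. Each such family has a constant multiset of values. Together, the families with slope $a$ contain $aS+c$ for all $0\le c\le L^2$.

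The length of the list is at most
\[
L^2+1+\sum_{a=1}^L\big(L^2+a(L+1)\big)\le2(L+1)^3 .
\]
Pad it with zero functions to length $k$. Assign $w_{a,c}$ to one copy of $aS+c$, and assign zero to all other members. \qed

\subsection{A reduction}

The next lemma is used for both lower bounds.

\begin{lemma}\label{lem.red}
Assume Condition XOR$(L,\alpha)$ with $\alpha>2$, and let the sizes be as in (\ref{eq.sizes}). Fix weights $\pi$, unit variances and a function $\psi(y)=\cos(uy+v)$. Suppose that for each large $N$ there are affine functions $G_1,\ldots,G_k:\{0,1\}^L\to[-1,1]$, and mixtures $g_+$ and $g_-$ of at most $k$ unit-variance normal densities with means in $[-1,1]$, such that
\begin{equation}\label{eq.close}
\max_\zeta\Big\|\sum_r\pi_r\,\varphi(\cdot-G_r(\zeta))-\tfrac34g_{\chi(\zeta)}-\tfrac14g_{-\chi(\zeta)}\Big\|_1=o(1/n)
\end{equation}
and $\gamma:=\frac14\int\psi\,(g_+-g_-)\ge1/n$. Then every polynomial-time estimator satisfies $\sup_{\rm reg}\EE\bar D\ge(1/8-o(1))\gamma$.
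\end{lemma}

\begin{proof}
Let $\rho=\sup_{\rm reg}\EE\bar D$. We turn the estimator into a test for (\ref{eq.xor}).

\emph{The design.} Let $H$ be the $N\times N$ Walsh--Hadamard matrix, with rows $H_1,\ldots,H_N$. Draw independent uniform signs $\xi_{i,l}$ and put
\[
x_i^T=\big(1,\ \xi_{i,1}H_{j_{i,1}},\ \ldots,\ \xi_{i,L}H_{j_{i,L}}\big)\in\{\pm1\}^p .
\]
Then $\EE x_ix_i^T=I$ and $\EE\|\Sigma_n-I\|_F^2\le p^2/n\to0$. The design is thus regular with probability $1-o(1)$.

\emph{The coefficients.} Define $\zeta_i\in\{0,1\}^L$ by $1-2\zeta_{i,l}=\xi_{i,l}z_{j_{i,l}}$, and put $\chi_i=\chi(\zeta_i)$. The vector $\tilde z=H^Tz/N$ satisfies $H_j\tilde z=z_j$ and $\|\tilde z\|_1\le\sqrt N\|\tilde z\|_2=\sqrt N$.

Write $G_r(\zeta)=a_0+\sum_la_l(1-2\zeta_l)$. Then $\sum_{l\ge0}|a_l|=\max|G_r|\le1$. Hence $\beta_r=(a_0,a_1\tilde z,\ldots,a_L\tilde z)$ lies in $\mathcal{B}$, and $x_i^T\beta_r=G_r(\zeta_i)$.

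\emph{The responses.} Put $b_i'=b_i\prod_l\xi_{i,l}$, and draw $Y_i$ from $g_{b_i'}$. Under (\ref{eq.xor}) we have $b_i'=\omega_i\chi_i$. Given $z$ and the design, the $Y_i$ are then independent with densities $\frac34g_{\chi_i}+\frac14g_{-\chi_i}$. By (\ref{eq.close}), their joint law is within $o(1)$ in total variation of the FMR model with the coefficients above.

\emph{Predicting the parities.} Let $\bar\psi=\frac12\int\psi\,(g_++g_-)$, so that $\int\psi h_i=\bar\psi+\chi_i\gamma+o(\gamma)$. Run the estimator, and average $\psi$ over $n^3$ draws from $\hat h_i$. Let $\hat\chi_i$ be the sign of this average minus $\bar\psi$.

If $\|\hat h_i-h_i\|_1\le\gamma/2$, Chebyshev's inequality shows that $\hat\chi_i=\chi_i$ with probability $1-o(1)$. By Markov's inequality,
\begin{equation}\label{eq.err}
\frac1n\sum_i\mathbb{P}[\hat\chi_i\ne\chi_i]\le2\rho/\gamma+o(1).
\end{equation}

\emph{The test.} Choose an index $i$ uniformly at random. Generate $Y_i$ from a fresh uniform sign in place of $b_i'$, and generate all other responses as before. Compute $\hat\chi_i$, and accept if $\hat\chi_i=b_i'$. The test can be implemented by polynomial-size circuits.

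If the signs $b_1,\ldots,b_n$ are uniform, then $b_i'$ is independent of $\hat\chi_i$, and the test accepts with probability $1/2$.

Under (\ref{eq.xor}), condition on $z$, the design and $i$. Each value of $b_i'$ has probability at least $1/4$. The modified responses therefore have density at most $2$ with respect to the original ones. By (\ref{eq.err}), $\hat\chi_i\ne\chi_i$ now has probability at most $4\rho/\gamma+o(1)$. Since $\omega_i$ is independent of $(\hat\chi_i,\chi_i)$ in the modified experiment, the test accepts with probability at least $3/4-2\rho/\gamma-o(1)$.

By Condition XOR$(L,\alpha)$, this probability is at most $1/2+o(1)$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th.cons}}

Apply Proposition~\ref{prop.exact} with $f(S)=(-1)^S$. Multiply all $G_r$ by a common positive constant so that $|G_r|\le1$, and rescale $\nu_0$ and $\nu_1$ accordingly. Choose any $\eps>0$ with $2\eps\max_r|w_r|\le1/k$, and put
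\[
\pi_r=1/k+\eps w_r,\qquad g_\pm=(\nu_0\pm2\eps\nu_1)*\varphi .
\]
Then $\pi_r\ge1/(2k)$, and $\pi$ approaches the uniform vector as $\eps\to0$.

Each $g_\pm$ is a mixture of at most $k$ normal densities. Indeed, it is obtained from the weights $1/k+2\eps w_r$ at any $\zeta$ with $\chi(\zeta)=\pm1$. The left-hand side of (\ref{eq.close}) is zero.

Since $\nu_1\ne0$, the Fourier transforms of $g_+$ and $g_-$ differ. Some $\psi(y)=\cos(uy+v)$ therefore gives a constant $\gamma>0$, and Lemma~\ref{lem.red} proves the first claim. The second follows because $R^\tau\log(2p)/n\to0$ along (\ref{eq.sizes}) for every $\tau<2\alpha$. \qed

\subsection{Proof of Theorem \ref{th.rate}}

The weights are now given, so we cannot perturb them. We use each function of Lemma~\ref{lem.deal} at several scales and perturb the scales. Put $m=4L$, so that $(8L)^{-4}=1/(16m^4)$. Let $v_1,\ldots,v_m$ be the zeros of the Chebyshev polynomial $T_m$.

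\begin{lemma}\label{lem.scale}
There is $\eps_0>0$, depending only on $L$, with the following property. If $|\rho_i|\le1/(16m^4)$ for $i=1,\ldots,m$ and $|\eps|\le\eps_0$, then there are $a_1,\ldots,a_m\in[-1,1]$ with
\[
\sum_{i=1}^m(1+\rho_i)\,a_i^j=\sum_{i=1}^mv_i^j+\eps\,1\{j=L\},\qquad j=1,\ldots,m .
\]
\end{lemma}

\begin{proof}
The Lagrange polynomials at the nodes $v_i$ are
\[
\ell_i(x)=\frac1m\Big(1+2\sum_{j=1}^{m-1}T_j(v_i)T_j(x)\Big).
\]
On $[-1,1]$ they satisfy $|\ell_i|\le2$ and, since $|T_j'|\le j^2$, also $|\ell_i'|\le2m^2$. The functions $P_i(x)=\int_0^x\ell_i$ are bounded by $2$ there. They form a basis of the polynomials of degree at most $m$ that vanish at zero.

Write $a=v+d$. The required equations are equivalent to
\[
\Phi_i(d):=\sum_l(1+\rho_l)P_i(v_l+d_l)-\sum_lP_i(v_l)-\eps\,P_i^{(L)}(0)/L!=0,\qquad i=1,\ldots,m .
\]
Let $\|d\|_\infty\le d_0:=1/(2m^3)$. Since $|v_l|\le1-m^{-2}$, all points $v_l+d_l$ lie in $[-1,1]$. We have $P_i'(v_l)=1\{i=l\}$, so Taylor's formula gives
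\[
|d_i-\Phi_i(d)|\le m^3d_0^2+2m\max_l|\rho_l|+C|\eps|\le\tfrac34d_0+C|\eps| .
\]
For small $\eps_0$, the continuous map $d\mapsto d-\Phi(d)$ thus sends the cube $[-d_0,d_0]^m$ into itself. Brouwer's fixed point theorem provides a zero of $\Phi$.
\end{proof}

\emph{Grouping the weights.} Let $k_0=m(2L+1)$. We claim that there are $k_0$ disjoint groups of components and a number $w>0$ such that the groups have weights
\[
w(1+\rho_{r,i}),\qquad|\rho_{r,i}|\le(8L)^{-4},\qquad r\le2L+1,\quad i\le m .
\]
In case (i), take $k_0$ single components and $w=1/k$.

In case (ii), take $w=1/k_0$. Cut the sequence of components whenever the cumulative weight first reaches a multiple of $w$. Each group then has weight within $\max_r\pi_r$ of $w$. The relative error is at most $12L^2(7L)^{-6}\le(8L)^{-4}$.

\emph{The mixture.} Let $F_1,\ldots,F_{2L+1}$ be the functions of Lemma~\ref{lem.deal} with $Q=L+1$. The polynomials $(S+c)^L$, $c=1,\ldots,L+1$, span all polynomials in $S$ of degree at most $L$. One of the latter equals $(-1)^S$ on $\{0,\ldots,L\}$. Hence there are numbers $\kappa_r$ with
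\[
\sum_r\kappa_rF_r(\zeta)^L=\chi(\zeta)\qquad\text{for all }\zeta\in\{0,1\}^L .
\]
Fix $\eps>0$ with $2\eps\max_r|\kappa_r|\le\eps_0$. For each $r$, apply Lemma~\ref{lem.scale} to $(\rho_{r,i})_{i\le m}$ and $\eps\kappa_r$, and call the resulting scales $a_{r,i}$.

Assign the function $a_{r,i}F_r$ to the components in group $(r,i)$, and the zero function to all components outside the groups. Let $V_\zeta$ be the value at $\zeta$ of the function of a component drawn from $\pi$. By Lemmas~\ref{lem.deal} and~\ref{lem.scale}, for $j=1,\ldots,m$,
\begin{equation}\label{eq.moments}
\EE V_\zeta^j=w\sum_rF_r(\zeta)^j\sum_i(1+\rho_{r,i})a_{r,i}^j
=w\Big(\sum_{l=1}^{2L+1}l^j\Big)\Big(\sum_iv_i^j\Big)+w\eps\,\chi(\zeta)\,1\{j=L\}.
\end{equation}
Repeat the construction with $2\eps$ in place of $\eps$. Let $V_+$ and $V_-$ be the resulting variables at two fixed points with $\chi=1$ and $\chi=-1$. By (\ref{eq.moments}), $V_\zeta$ has the same first $m$ moments as the mixture of $V_{\chi(\zeta)}$ and $V_{-\chi(\zeta)}$ with weights $3/4$ and $1/4$. All these variables are bounded by $2L+1$.

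\emph{Conclusion.} Put $t=n^{-1/m}$. Let $G_1,\ldots,G_k$ be $t$ times the functions assigned to the components; they are bounded by one for large $N$. Let $g_\pm=\EE\varphi(\cdot-tV_\pm)$.

Expand $\varphi(\cdot-tV)$ to order $m$ in $t$, with the remainder in integral form. The terms of order at most $m$ cancel in (\ref{eq.close}). Its left-hand side is therefore at most $Ct^{m+1}\|\varphi^{(m+1)}\|_1=o(1/n)$.

Choose $\psi(y)=\cos(y+v)$ with $v$ such that $\psi^{(L)}(0)=1$. Then $\int\psi g_\pm=e^{-1/2}\EE\psi(tV_\pm)$, and a second Taylor expansion gives
\[
\gamma=e^{-1/2}\,w\eps\,t^L/L!+O(t^{m+1})\ \ge\ c\,n^{-1/4}.
\]
Lemma~\ref{lem.red} proves the first inequality of the theorem. The others follow from $2\EE\KL\ge\EE\bar D^2\ge(\EE\bar D)^2$ and $n^{1/2}\ge N^{\alpha/2}\ge c\,s^{\alpha/2}$. \qed

\begin{thebibliography}{99}\small

\bibitem{} Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{Proc. FOCS}.

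\bibitem{} Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45.

\bibitem{} Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

\bibitem{} Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{Proc. COLT}.

\bibitem{} Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

\bibitem{} Cao, Y., Qi, H. and Wang, H. (2026). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

\bibitem{} Chaganty, A. T. and Liang, P. (2013). Spectral experts for estimating mixtures of linear regressions. arXiv:1306.3729.

\bibitem{} Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{Proc. STOC}. arXiv:1803.06521.

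\bibitem{} Daniely, A., Linial, N. and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. \emph{Proc. NIPS}.

\bibitem{} Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. arXiv:2012.07774.

\bibitem{} Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

\bibitem{} Feige, U. (2002). Relations between average case complexity and approximation complexity. \emph{Proc. STOC}.

\bibitem{} Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.} 47.

\bibitem{} Hajdu, L. and Tijdeman, R. (2001). Algebraic aspects of discrete tomography. \emph{J. Reine Angew. Math.} 534.

\bibitem{} Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{J. Classification} 17.

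\bibitem{} Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. \emph{Proc. STOC}.

\bibitem{} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Proc. ALT}.

\bibitem{} Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. \emph{Proc. FOCS}.

\bibitem{} St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST} 19. arXiv:1202.6046.

\bibitem{} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34.

\bibitem{} van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem{} Wang, N., Zhang, X. and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.

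\bibitem{} Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified framework and statistical guarantees. arXiv:1511.08551.

\bibitem{} Yi, X., Caramanis, C. and Sanghavi, S. (2014). Alternating minimization for mixed linear regression. \emph{Proc. ICML}. arXiv:1310.3745.

\bibitem{} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proc. COLT}.

\end{thebibliography}

\end{document}
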